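\documentclass[12pt,fleqn]{article}
\usepackage{palatino,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{{\bf s}}
\newcommand{\x}{{\bf x}}
\newcommand{\uu}{{\bf u}}
\newcommand{\w}{{\bf w}}
\newcommand{\g}{{\bf g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\poly}{{\rm poly}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\leftline{\Large\bf Relevant dimensions in polynomial time:}
\leftline{\Large\bf Neural responses to heavy--tailed signals}
\leftline{\Large\bf with sensor noise}
\bigskip\bigskip

\bigskip\bigskip\hrule\bigskip\bigskip

\begin{quote}
We show that the stimulus subspace to which a neuron is sensitive can
be found in time polynomial in the stimulus dimension, without a model
of the stimulus ensemble. Stimuli are independent draws from an unknown
distribution, plus Gaussian sensor noise of known level that is never
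observed separately. For a fixed aperiodic input--output function, noise
level and accuracy, we recover the subspace together with a projection
that carries nearly all of the information per spike. The only further
condition on the ensemble is a tail bound {\it within} the relevant
subspace. Exponential tails suffice for every such input--output
function. Stretched exponential tails, as measured in natural scenes,
suffice whenever the regions of high and low response are semialgebraic
outside a bounded set, even though polynomial approximations to the
response then need not converge. A second theorem treats piecewise
monotone functions of a ratio of polynomials, with bounded degree and
number of pieces; these include energy and normalization models. Here a
finite mean is enough, and the time is polynomial also in the
signal--to--noise ratio, the inverse error, and the inverse sensitivity
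of the response to the noise.
\end{quote}

\section{Introduction}
\label{sec:intro}

Natural images and sounds are now standard probes of sensory neurons,
and the usual way to summarize such an experiment is to name a few
stimulus features that control spiking. In this description the stimulus
is a vector $\s\in\R^D$, the response is $y=1$ for a spike and $y=0$
otherwise, and
\begin{equation}
\label{model}
r(\s)\equiv P({\rm spike}|\s)=f(\x),\qquad \x=E\s .
\end{equation}
The $n$ rows of $E$ are orthonormal and span the relevant subspace (RS).
The input--output function $f:\R^n\to[0,1]$ is Borel measurable. We
think of $n$ as small and $D$ as large.

Sharpee, Rust and Bialek \cite{SRB} asked whether the RS can be found
when the stimuli are not Gaussian. They proposed to maximize the
information that a projection of the stimulus carries about the spike,
and found in simulations that this works for natural scenes. Estimators
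of this kind are consistent \cite{Paninski}. But information is not a
concave function of the projection, and consistency does not tell us how
long the search will take.

The efficient methods developed since then rely on special structure.
The ensemble is Gaussian \cite{Damian,DKKTZ,TV}, spherically symmetric
\cite{LM} or log--concave \cite{DKM}, or else the response is a monotone
function of one projection \cite{Kalai,KS}. Methods based on local
gradient estimates allow general ensembles, but their guarantees in that
generality are not polynomial in $D$ \cite{HJPS,Yuan}. Some hypothesis
is unavoidable. Khot and Saket \cite{KhotSaket} consider the AND of two
thresholds under an unrestricted ensemble. Unless ${\rm NP}={\rm RP}$,
no polynomial time algorithm then finds a function of boundedly many
linear thresholds that beats chance by a constant. A histogram of a few
projections is such a function.

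If we give up the subspace and ask only for a prediction of the
response, polynomial regression works for broad classes of ensembles
whose tails are roughly exponential or lighter \cite{KKM,CKKMS,KW}.
Natural scenes lie at or beyond this limit. Their filter outputs are
described by densities $\exp(-|x|^\alpha)$ with $\alpha$ near one
\cite{RB} or well below one \cite{HM}. For $\alpha<1$ even a single
threshold cannot be approximated arbitrarily well by polynomials,
whatever their degree \cite{BS}.

Here we show that both obstacles can be overcome if the stimuli contain
some noise, as recorded signals do. In the spirit of smoothed analysis
\cite{ST,KKM} we write
\begin{equation}
\label{noise}
\s=\s_0+\sigma\boldsymbol{\xi},
\end{equation}
where $\s_0$ has an unknown distribution and $\boldsymbol{\xi}$ is an
independent standard Gaussian vector. We know $\sigma$ and observe
independent pairs $(\s,y)$, with one presentation of each stimulus. We
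never observe $\boldsymbol{\xi}$, so we cannot correlate the spikes with
it. Gaussian noise whose covariance depends on the scene is included, as
long as this covariance is at least $\sigma^2$ times the identity,
because the excess can be absorbed into $\s_0$.

We call $f$ {\it aperiodic} if no nonzero translation leaves it
unchanged almost everywhere. In particular, all $n$ dimensions then
matter. Our first result assumes this, together with a tail bound on the
relevant projections,
\begin{equation}
\label{tail}
\av{\Psi(|\x|)}\le K .
\end{equation}
The simpler the function $f$, the heavier the tails may be. We treat
three cases, in which $\alpha>0$ is arbitrary and $m\ge1$ is an integer.
\begin{itemize}
\item[(a)] $\Psi(z)=e^{\alpha z}$, and there is no further condition on $f$.
\item[(b)] $\Psi(z)=\exp[\ln^{2+\alpha}(1+z)]$, and for every $c$ there
is a semialgebraic set $S$ such that, outside some ball, $f\ge c$ on $S$
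and $f\le c$ off $S$.
\item[(c)] $\Psi(z)=z^{2m+1}$, and for every $c$ there is a polynomial
$p_c$ of degree at most $m$ with $(f-c)p_c>0$ wherever $f\ne c$, apart
from a Lebesgue null set that does not depend on $c$.
\end{itemize}
A set is semialgebraic if membership in it is decided by the signs of
finitely many polynomials. Case (b) allows every stretched exponential
tail. It covers both model cells of Ref.~\cite{SRB}, and every finite
network of sums, products, thresholds and rectifiers followed by a
monotone nonlinearity.

In each case we recover the RS, to any fixed accuracy, in time
polynomial in $D$ (Theorem~\ref{main}). Nothing is assumed about $\s_0$
in the other $D-n$ directions, not even a finite mean. For a narrower
class of neurons, the noise and the error may also be polynomially small
(Theorem~\ref{weak}). We know of no earlier polynomial time guarantee
for recovering the RS of a general neuron from such ensembles, even in
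case (a). Running times count arithmetic operations on real numbers.

The proof has two parts. First, correlation functions cannot all vanish
on a part of the ensemble where the firing rate still varies. Splitting
the stimulus space repeatedly with their help therefore predicts the
rate, even when no single polynomial does. This use of splitting comes
from Kalai \cite{Kalai} and from work on multicalibration
\cite{HKRR,GHKRS}. The uniqueness lemma that makes it work builds on
Newman's approximation of the sign function \cite{Newman}, as used in
Refs.~\cite{BRS,KOS}. Second, the noise lets us evaluate the predictor
at displaced stimuli, and this converts it into a linear projection.
Gradients of a fitted polynomial were used to reduce dimension for
Gaussian stimuli in Ref.~\cite{DKKTZ}, and the ratio $|\nabla p|/|p|$
that we use was studied by Kane \cite{Kane}.

\section{Correlation functions as a guide to information}
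\label{sec:method}

We choose units in which $\sigma=1$. Until Section~\ref{sec:weak} we fix
$K$ and an aperiodic $f$ satisfying (a), (b) or (c). A {\it constant}
may depend on these data and on other constants, but not on $D$, $E$ or
the ensemble. In the same uniform sense, $\omega$ denotes a
nondecreasing function with $\omega(\delta)\to0$ as $\delta\to0$.

For a variable $X$ computed from the stimulus, put $r_X=\av{r|X}$ and
$\bar r=\av r$. The information per spike \cite{Brenner} carried by $X$,
and the variance that $X$ leaves unexplained, are
\begin{equation}
I(X)=\left\langle\frac{r_X}{\bar r}\log_2\frac{r_X}{\bar r}\right\rangle,
\qquad v(X)=\av{(r-r_X)^2}.
\end{equation}
The total information is $I_{\rm spike}=I(\s)$.

The noise enters in three ways. First, conditional on $\s_0$, a
displacement by $\uu$ has likelihood ratio
$\exp(\uu\cdot\boldsymbol{\xi}-|\uu|^2/2)$. The Cauchy--Schwarz
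inequality gives, for any function $h$,
\begin{equation}
\label{shift}
\av{|h(\s+\uu)|}\le e^{|\uu|^2/2}\av{h(\s)^2}^{1/2}.
\end{equation}
Second, let $p\ne0$ be a polynomial of degree at most $m$, and let
$\|p\|^2=\av{p^2|\s_0}$. Then, with an absolute constant $C$,
\begin{equation}
\label{cw}
\av{|\nabla p|^2\,|\,\s_0}\le m\|p\|^2,\qquad
P\big(|p|\le\eta\|p\|\;\big|\;\s_0\big)\le Cm\,\eta^{1/m}.
\end{equation}
The first bound follows from the Hermite expansion, and the second is
the inequality of Carbery and Wright \cite{CW}.

Third, $\av{|\x|^3}$ is bounded by a constant in all three cases, and
$\x$ has a density between $c_0e^{-|\x|^2}$ and $1$ for a constant
$c_0>0$. The lower bound follows from
$|\x-E\s_0|^2/2\le|\x|^2+|E\s_0|^2$ and Jensen's inequality.
Approximating $f$ in $L^1$ on a large ball, we find for any $\eta,R>0$ a
continuous, compactly supported $g:\R^n\to[0,1]$ with
\begin{equation}
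\label{approx}
\av{|f(\x+\w)-g(\x+\w)|}\le\eta\qquad\mbox{for }|\w|\le R.
\end{equation}
The same $g$ serves for all laws of $\x$ that obey (\ref{tail}) and have
density at most $1$.

The lower bound on the density keeps $\bar r$ away from zero. The
function $z\ln z$ is uniformly continuous on $[0,1]$, with second
derivative at least $1$, and hence
\begin{equation}
\label{loss}
\tfrac12 v(X)\le I_{\rm spike}-I(X)\le\omega(v(X)).
\end{equation}
Next, define
\[
\|h\|_*=\int d^n\w\,|h(\w)|e^{-|\w|^2},\qquad
\Delta(\x,\x')=\|f(\x+\cdot)-f(\x'+\cdot)\|_* .
\]
The function $\Delta$ is continuous, and by aperiodicity it vanishes
only when $\x=\x'$. Since $\av{|r(\s+\uu)-r(\s)|}\ge c_0\Delta(E\uu,0)$,
compactness of the unit ball in $\R^n$ gives
\begin{equation}
\label{ident}
|E\uu|\le\omega\big(\av{|r(\s+\uu)-r(\s)|}\big)\qquad\mbox{for }|\uu|\le1 .
\end{equation}

We now turn to correlation functions. With stretched exponential tails,
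two different distributions can have all the same moments. The following
lemma shows that this requires a complicated pattern of crossings at
infinity.

\begin{lemma}
\label{moments}
Let $\nu$ be a signed measure on $\R^n$ with
$\int\exp[C\ln^2(1+|\x|)]\,d|\nu|<\infty$ for every $C$. Suppose that,
outside a ball, $\nu$ is nonnegative on a semialgebraic set $S$ and
nonpositive off $S$. If $\int p\,d\nu=0$ for every polynomial $p$, then
$\nu=0$.
\end{lemma}

\begin{proof}
If $\nu$ has bounded support, this follows from the Weierstrass theorem.
Suppose that the support is unbounded. Let the exceptional ball be
$|\x|\le R_0$, and let $S$ be determined by the signs of polynomials
$q_i$, among which we include the constant $1$. Let $\Omega_A$ be the
set where $q_i\ne0$ exactly for $i\in A$. Choose $A$ maximal such that
the restriction of $\nu$ to $\Omega_A$ has unbounded support.
Multiplying $\nu$ by $\prod_{i\in A}q_i^2$ preserves the hypotheses.
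After doing so and enlarging $R_0$, we may assume that outside the ball
$\nu$ is carried by $\Omega_A$. Write $A=\{1,\dots,l\}$. The sign of
$\nu$ outside the ball is then $F({\rm sgn}\,q_1,\dots,{\rm sgn}\,q_l)$
for some $F:\{\pm1\}^l\to\{\pm1\}$.

Choose a compact set $\Gamma\subset\Omega_A\cap\{|\x|\ge2R_0\}$ with
$|\nu|(\Gamma)>0$, and scale the $q_i$ by positive numbers so that
$|q_i|\ge1$ on $\Gamma$. Put
\[
h=\left(\frac{|\x|}{2R_0}\right)^{2k}\prod_{i=1}^l q_i^2,\qquad
H=h\prod_{i=1}^l(1+|q_i|)^{6l},
\]
with the integer $k$ so large that $H\le1/2$ on the ball. Note that
$h\ge1$ on $\Gamma$. There is a $C$ such that, for all large $R$, the
conditions $|\x|\le R$ and $H(\x)>1/2$ imply $R^{-C}\le|q_i(\x)|\le R^C$
for all $i\le l$. Let $j=\lceil C\log_2R\rceil$ and
\[
W(z)=\prod_{a=1}^{j}(z+2^{-a})^{2l}\prod_{a=0}^{j}(1+2^{-a}z)^{2l}.
\]
We have $0\le W(z)\le(1+|z|)^{6lj}$ everywhere, and $W(z)\ge1$ for
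$z\ge1$. For $2^{-j}\le z\le2^j$, replacing $z$ by $-z$ increases the
modulus of no linear factor, and reduces one of them at least threefold.
Thus $W(-z)\le9^{-l}W(z)$ in this range. Consider the polynomial
\[
p=h^j\sum_{\tau\in\{\pm1\}^l}F(\tau)\prod_{i=1}^lW(\tau_iq_i),
\qquad |p|\le2^lH^j .
\]

Where $|\x|\le R$ and $H>1/2$, the term with $\tau_i={\rm sgn}\,q_i$ is
at least twice as large as all the others together. There $p$ has the
sign of $\nu$, and $|p|\ge1/2$ on $\Gamma$. For large $R$ this region
therefore contributes at least $|\nu|(\Gamma)/2$ to $\int p\,d\nu$.
Where $H\le1/2$ we have $|p|\le2^{l-j}$. Where $|\x|>R$ we have
$j=O(\ln|\x|)$, so that $|p|\le\exp(C'\ln^2|\x|)$ with $C'$ independent
of $R$. The last two contributions vanish as $R\to\infty$. Hence
$\int p\,d\nu>0$ for large $R$, a contradiction.
\end{proof}

The next lemma makes this uniform over all ways of dividing the
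ensemble. It is essential that its constants do not depend on the number
of parts. We write $\x^\beta$ for a monomial of degree $|\beta|$.

\begin{lemma}
\label{visible}
For every $\delta>0$ there are constants $m$ and $\gamma>0$ with the
following property. If $Z$ is any finite partition of the stimulus space
with $v(Z)\ge\delta^2$, then
$\av{|{\rm Cov}(r,\x^\beta|Z)|}\ge\gamma$ for some $|\beta|\le m$. In
case {\rm (c)}, $m$ is the degree that appears there.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of ensembles and partitions with
$v(Z)\ge\delta^2$ along which $\av{|{\rm Cov}(r,\x^\beta|Z)|}\to0$ for
every $\beta$. In case (c), read ``every $\beta$'' as ``every
$|\beta|\le m$'' throughout. By (\ref{tail}), along a subsequence the
triples $(\x,r,r_Z)$ converge in law to some $(\x,\rho,c)$. The limiting
$\x$ obeys (\ref{tail}) and has density at most $1$. Applying
(\ref{approx}) both along the sequence and in the limit gives
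$\av{|\rho-f(\x)|}\le2\eta$ for all $\eta$. So $\rho=f(\x)$, and
$\av{(f(\x)-c)^2}\ge\delta^2$.

For any continuous $h$ on $[0,1]$,
\[
\av{(r-r_Z)\,\x^\beta h(r_Z)}=\av{h(r_Z)\,{\rm Cov}(r,\x^\beta|Z)}\to0 .
\]
The bound (\ref{tail}) makes $\x^\beta$ uniformly integrable, so in the
limit $\av{(f(\x)-c)\x^\beta h(c)}=0$. Let $Q_c$ be the law of $\x$
given $c$. For almost every $c$, the function $\Psi(|\x|)$ is integrable
under $Q_c$, and $\nu=(f-c)Q_c$ annihilates every $\x^\beta$.

In case (a), the Fourier transform of $\nu$ is real analytic with all
derivatives zero at the origin, so $\nu=0$. In case (b), $\nu=0$ by
Lemma~\ref{moments}. In case (c), almost every $Q_c$ gives no weight to
the exceptional null set, and $\int p_c\,d\nu=0$ forces $\nu=0$. Thus
$f(\x)=c$ almost surely, a contradiction.
\end{proof}

Our search has five steps, and draws fresh data each time that it needs
them. The numbers $m,J,N_2,R,\delta,M$ and the finite set
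${\cal G}\subset\R^n$ are constants to be chosen below.
\begin{enumerate}
\item {\it Split.} Start from the trivial partition and repeat the
following $J$ times. In each part, subtract the sample mean from $y$ to
form a residual $z$, and fit $z$ by least squares with a polynomial of
degree $m$ in $\s$. Call the resulting piecewise polynomial $p$. Refine
the partition by the set $\{p>\theta\}$ on which the sum of the
residuals is largest. Let $Z$ be the final partition.
\item {\it Collect gradients.} Evaluate the gradients of all the fitted
polynomials at $N_2$ stimuli, and let $U$ be their span.
\item {\it Probe.} Choose a $\delta$--net ${\cal N}$ in the ball of
radius $R$ in $U$. The {\it pattern} of a stimulus $\s$ is the list
$(Z(\s+\uu))_{\uu\in{\cal N}}$. Computing it requires no new responses
from the neuron.
\item {\it Reverse correlate.} For each map $\psi$ from patterns to
${\cal G}$, find an $n\times D$ matrix $V_\psi$ by least squares
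regression of $\psi(\mbox{pattern of }\s)$ on $\s$.
\item {\it Maximize information.} Bin $V_\psi\s$ into cubes of side
$1/M$ that tile $[-M,M]^n$, with one more bin for the outside. Return
the $V_\psi$ whose histogram has the largest estimated information.
\end{enumerate}
The last step is the criterion of Ref.~\cite{SRB}. The first four reduce
its search to a list whose length does not depend on $D$.

\section{Results}

We write $\Pi_V$ for the orthogonal projector onto the row space of a
matrix $V$, and likewise $\Pi_U$ for a subspace $U$. For subspaces of
equal dimension, the operator norm $\|\Pi_V-\Pi_E\|$ is the sine of the
largest angle between them.

\subsection{A general model cell}

\begin{theorem}
\label{main}
Fix $\sigma>0$, $K$, $0<\epsilon<1$, and an aperiodic $f:\R^n\to[0,1]$
and a function $\Psi$ that satisfy {\rm (a)}, {\rm (b)} or {\rm (c)}.
There are a setting of the constants in the search and a constant $C$
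such that the following holds for every $D$, every $E$, and every
ensemble (\ref{noise}) obeying (\ref{tail}). The search uses at most
$CD^m$ stimulus--response pairs and $CD^{3m}$ operations, and with
probability at least $0.9$ it returns an $n\times D$ matrix $V$ with
\begin{equation}
I(V\s)\ge I_{\rm spike}-\epsilon,\qquad \|\Pi_V-\Pi_E\|\le\epsilon .
\end{equation}
The first bound already holds for the histogram of step 5. In cases
{\rm (a)} and {\rm (b)} the exponent $m$ depends on all the fixed data.
In case {\rm (c)} it is the degree that appears there, whatever
$\epsilon$.
\end{theorem}

The angle bound alone would not imply the information bound, because a
small error along a direction of enormous variance can ruin a
projection. Steps 3 and 4 deal with this.

\begin{proof}
We write $\av{\cdot}_N$ for an average over $N$ samples, and use the
standard uniform law of large numbers \cite{VW}. If $|h|\le1$ and $A$
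ranges over a class of sets of Vapnik--Chervonenkis (VC) dimension $d$,
the expectation of $\sup_A|\av{h1_A}_N-\av{h1_A}|$ is $O(\sqrt{d/N})$.
The sets $\{p>0\}$, with $p$ in a vector space of dimension $d$, have VC
dimension at most $d$.

\medskip\noindent{\it Step 1 predicts the rate.} We show that for any
$\delta>0$ we can achieve $v(Z)<\delta^2$ with probability $0.99$. Take
$m$ and $\gamma$ from Lemma~\ref{visible}, and consider a round that
starts from a partition $Z$ with $v(Z)\ge\delta^2$. The lemma provides a
function $h=\pm\x^\beta$, with the sign depending on the part, such that
$\av{(y-r_Z)h}\ge\gamma$. On each part $h$ is a polynomial in $\s$ of
degree at most $m$, and $\av{h^2}\le C_1$ for a constant $C_1$
independent of $J$.

The residual $z$ differs from $y-r_Z$ only by the errors in the sample
means, and the sample mean square of this difference has expectation at
most $2^J/N$. For large $N$, the inequalities of Markov and Chebyshev
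therefore give $\av{h^2}_N\le10C_1$ and $\av{zh}_N\ge\gamma/2$ with
probability at least $0.8$. Least squares maximizes the normalized
correlation with $z$. So after scaling $p$ to have $\av{p^2}_N=1$,
\[
\gamma'\equiv\frac{\gamma}{2\sqrt{10C_1}}\le\av{zp}_N
=\int_{-\infty}^{\infty}d\theta\,\av{z1_{p>\theta}}_N ,
\]
where the equality uses $\av z_N=0$. Let $\kappa^*$ be the maximum of
the integrand. Since $|z|\le1$ and $\av z_N=0$, the integrand is also at
most $\theta^{-2}$. The integral is thus at most $4\sqrt{\kappa^*}$,
which gives $\kappa^*\ge\kappa\equiv\gamma'^2/16$.

The possible splitting sets have VC dimension at most
$2^J\binom{D+m}{m}$. With $N$ a large constant times $D^m$, the chosen
set $A$ therefore satisfies $\av{(r-r_Z)1_A}\ge\kappa/2$ with
probability at least $1/2$. In that event the refinement lowers $v$ by
at least $\kappa^2/4$, by the Cauchy--Schwarz inequality. The variance
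$v$ never increases and starts at no more than $1/4$. Summing the
expected decreases shows that the final partition has
$v(Z)\ge\delta^2$ with probability at most $2/(J\kappa^2)$. We take
$J=\lceil200/\kappa^2\rceil$.

\medskip\noindent{\it Step 2 finds a space that nearly contains the RS.}
The part $Z(\s)$ is determined by the events $p_i(\s)>0$ for fewer than
$2^J$ nonconstant polynomials $p_i$, each a fitted polynomial minus a
threshold. Let ${\bf a}_i=\nabla p_i/p_i$ where this vector has length
at most $\Lambda$, and ${\bf a}_i=0$ elsewhere. Comparing
$|\nabla p_i|$ with $\Lambda^{1/2}\|p_i\|$ and $|p_i|$ with
$\Lambda^{-1/2}\|p_i\|$ in (\ref{cw}), we obtain
\[
P(|\nabla p_i|>\Lambda|p_i|)\le\zeta(\Lambda)\equiv
m/\Lambda+Cm\Lambda^{-1/(2m)}.
\]
The average of ${\bf a}_i{\bf a}_i^T$ over $N_2$ samples has mean square
error at most $\Lambda^4/N_2$ in the Frobenius norm, whatever the
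dimension. Given $\tau>0$, a constant $N_2$ makes all of these errors
less than $\tau$ with probability $0.99$. Every sampled ${\bf a}_i$ lies
in $U$. Hence $\av{(\uu\cdot{\bf a}_i)^2}\le\tau$ for all $\uu\perp U$
with $|\uu|\le1$, and the set
$A_i=\{|\uu\cdot\nabla p_i|\ge|p_i|/2\}$ has probability at most
$\zeta(\Lambda)+4\tau$.

Suppose that $Z(\s+\uu)\ne Z(\s)$. Then some
$q(\theta)=p_i(\s+\theta\uu)$ has a zero in $[0,1]$ without vanishing
identically, so $\max|q'|\ge\max|q|$ on this interval. Markov's
polynomial inequality gives $\max|q''|\le2m^2\max|q'|$. It follows that
$|q'|\ge|q|/2$, that is $\s+\theta\uu\in A_i$, on a subinterval of
length $1/(4m^2)$. By (\ref{shift}),
\[
P\big(Z(\s+\uu)\ne Z(\s)\big)\le4m^2\,2^J\sqrt{e\,(\zeta(\Lambda)+4\tau)} .
\]
Choose $\Lambda$ and $\tau$ to make this at most $\delta$. Using
$v(Z)<\delta^2$ and (\ref{shift}) once more gives
$\av{|r(\s+\uu)-r(\s)|}\le4\delta$. Then (\ref{ident}) yields
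\begin{equation}
\label{contains}
\|E(1-\Pi_U)\|\le\omega(4\delta),\qquad\dim U\le2^JN_2 .
\end{equation}

\medskip\noindent{\it Step 3 determines the relevant projections.} We
show that for any $\eta>0$ there are ${\cal G}$, $R$ and $\delta$ such
that some ${\cal G}$--valued function $\hat\x$ of the pattern satisfies
\begin{equation}
\label{decode}
\av{|\hat\x-\x|^2}\le3\eta^2 .
\end{equation}
Using the third moment, choose $R_1\ge\eta$ with
$4\av{|\x|^21_{|\x|>R_1}}\le\eta^2$. By compactness there is a $\mu>0$
such that $\Delta(\x,\x')\ge\mu$ whenever $|\x|,|\x'|\le R_1$ and
$|\x-\x'|\ge\eta$. Let ${\cal G}$ be a finite subset of this ball that
comes within $\mu/2$ of each of its points in the distance $\Delta$.

For $\w\in\R^n$ with $|\w|\le R$, let $\uu(\w)\in{\cal N}$ be the point
nearest to $\Pi_UE^T\w$. By (\ref{contains}),
$|E\uu(\w)-\w|\le R\,\omega(4\delta)+\delta$. Define
\[
F_\s(\w)=r_Z(\s+\uu(\w))\quad\mbox{for }|\w|\le R,
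\]
and $F_\s(\w)=0$ otherwise. The function $F_\s$ depends on $\s$ only
through its pattern. For $|\w|\le R$, Eq.~(\ref{shift}) gives
\[
\av{|F_\s(\w)-f(\x+\w)|}\le e^{R^2/2}\delta
+\av{|f(\x+E\uu(\w))-f(\x+\w)|}.
\]
By (\ref{approx}) and the uniform continuity of $g$, the right side
tends to zero with $\delta$, uniformly in $\w$ and in the ensemble.
Taking first $R$ large and then $\delta$ small, we make
$\chi\equiv\av{\|F_\s-f(\x+\cdot)\|_*}$ at most $\mu\eta^2/(16R_1^2)$.

Let $\hat\x\in{\cal G}$ minimize $\|F_\s-f(\hat\x+\cdot)\|_*$, with a
fixed rule for ties. For $|\x|\le R_1$ the triangle inequality gives
\[
\Delta(\hat\x,\x)\le2\|F_\s-f(\x+\cdot)\|_*+\mu/2 .
\]
So the event $\{|\x|\le R_1,\ |\hat\x-\x|\ge\eta\}$ has probability at
most $4\chi/\mu$, and contributes at most $\eta^2$ to (\ref{decode}).
The events $\{|\hat\x-\x|<\eta\}$ and $\{|\x|>R_1\}$ each contribute at
most $\eta^2$ as well.

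\medskip\noindent{\it Step 4 produces a good candidate.} The definition
of $\hat\x$ involves the unknown $E$ and $f$. But $|{\cal N}|$, and with
it the number of patterns, is bounded by a constant. So step 4 tries
only a constant number of maps, and one of them is $\hat\x$. Let $V_*$
be the matrix fitted to it. Least squares is an orthogonal projection on
the sample, and it leaves $\x=E\s$ fixed. Therefore, with probability
$0.99$,
\[
\av{|V_*\s-\x|^2}_N\le\av{|\hat\x-\x|^2}_N\le300\eta^2 .
\]
The sets $\{\s:|(V-E)\s|_\infty>\sqrt\eta\}$ are unions of $2n$ half
spaces, and have VC dimension $O(D)$. With $N$ a large constant times
$D$ we conclude, at the cost of a further failure probability $0.01$,
that
\begin{equation}
\label{candidate}
P\big(|V_*\s-\x|_\infty>\sqrt\eta\big)\le301\eta .
\end{equation}

\medskip\noindent{\it Step 5 selects a good candidate.} Given
$\epsilon_1>0$, take $g$ from (\ref{approx}) with
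$\av{|f(\x)-g(\x)|}\le\epsilon_1$. For all large $M$, this $g$ is
uniformly within $\epsilon_1$ of a $[0,1]$--valued function of the bin.
For small $\eta$, Eq.~(\ref{candidate}) gives
$\av{|g(V_*\s)-g(\x)|}\le\epsilon_1$. The histogram of $V_*\s$ then has
$v\le3\epsilon_1$, and by (\ref{loss}) it loses at most
$\omega(3\epsilon_1)$ bits.

Since $\bar r$ is bounded below, the information in a histogram is a
uniformly continuous function of a constant number of probabilities. A
constant number of samples thus estimates it to within $\epsilon_1$ for
every candidate, with probability $0.99$. The histogram of the winner
$V$ loses at most $\epsilon_2=\omega(3\epsilon_1)+2\epsilon_1$ bits, and
so does $V\s$ itself.

By (\ref{loss}), $v(V\s)\le2\epsilon_2$. If $\uu$ is a unit vector with
$V\uu=0$, then $r_{V\s}$ is unchanged by the displacement $\uu$, and
(\ref{shift}) gives $\av{|r(\s+\uu)-r(\s)|}\le3\sqrt{2\epsilon_2}$. For
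small $\epsilon_1$ we have $\epsilon_2\le\epsilon$, and (\ref{ident})
gives $|E\uu|\le\epsilon$ for all such $\uu$. The kernel of $V$
therefore meets the RS only at zero. So $V$ has rank $n$, and
$\|\Pi_V-\Pi_E\|\le\epsilon$.

The constants are chosen in the order $\epsilon_1$; then $M,\eta$; then
$R_1,\mu,{\cal G}$; then $R$; then $\delta$; then $m,J$; then
$\Lambda,\tau,N_2$; and last the remaining sample sizes. The failure
probabilities add to $0.05$. The cost is dominated by the regressions of
step 1, each with $O(D^m)$ rows and columns.
\end{proof}

\subsection{Weak noise and small errors}
\label{sec:weak}

Theorem~\ref{main} holds the neuron, the noise and the accuracy fixed.
All three may vary with $D$ for neurons of the form
\begin{equation}
\label{ratio}
r(\s)=\phi\big(a(\s)/b(\s)\big).
\end{equation}
Here $a$ and $b>0$ are polynomials of degree at most $d$ that depend
only on $E\s$, and the line can be divided into $\ell$ intervals on each
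of which $\phi:\R\to[0,1]$ is monotone. The function $\phi$ need not be
continuous, and $n$ is arbitrary and unknown.

\begin{theorem}
\label{weak}
Let the neuron obey (\ref{ratio}) and the ensemble obey (\ref{noise}).
Suppose that $\av{|\s_0|}\le B\sigma$, and that
$\av{|r(\s+\sigma\uu)-r(\s)|}\ge\lambda>0$ for every unit vector $\uu$
in the RS. Let $D,B\ge2$ and $0<\epsilon<1$. Given only
$d,\ell,\sigma,B,\lambda$ and $\epsilon$, one can find a matrix $V$ with
$\|\Pi_V-\Pi_E\|\le\epsilon$, with probability at least $0.9$, using
$(DB/\lambda\epsilon)^{C}$ samples and operations. The exponent $C$
depends only on $d$ and $\ell$.
\end{theorem}

\begin{proof}
Again set $\sigma=1$. For small $\delta>0$, we write $\poly$ for
quantities at most $(DB/\delta)^C$ with $C=C(d,\ell)$. We first
construct a predictor $\hat r$ with $\av{|r-\hat r|}=O(\delta)$.

An affine change in the argument of $\phi$ lets us assume that the
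coefficient vectors of $a$ and $b$ are orthonormal. Write
$(a,b)=\varrho(\sin\theta,\cos\theta)$ with $|\theta|<\pi/2$, and regard
$\phi$ as a function of $\theta$. Each polynomial
\[
q_t=a\cos t-b\sin t=\varrho\sin(\theta-t)
\]
has a unit coefficient vector. Choose a set
$\Theta\subset[-\pi/2,\pi/2]$ of $O(\ell/\delta)$ points, including both
ends, such that $\phi$ varies by at most $\delta$ on each open interval
between consecutive points. Let $R=(B+\sqrt D)/\delta$. Call $\s$
{\it good} if $|\s|\le R$ and $|q_t(\s)|\ge\eta$ for all $t\in\Theta$.
When $|\s_0|\le R$, expanding $q_t$ in Hermite polynomials centered at
$\s_0$ shows that $\|q_t\|\ge1/\poly$. By (\ref{cw}) and a union bound,
we can choose $\eta=1/\poly\le1$ so that $\s$ is good with probability
$1-O(\delta)$.

For any $c$, the range of $\theta$ divides into at most $2\ell$
intervals on which alternately $\phi\ge c$ and $\phi<c$. Let $t_i$ be
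the boundaries between them, so that an interior interval consisting of
one point gives that point twice. With the proper sign,
$p_c=\pm\prod_iq_{t_i}$ satisfies $(r-c)p_c\ge0$ everywhere. If $\s$ is
good and $|r(\s)-c|>\delta$, then no $t_i$ lies in the open interval
between points of $\Theta$ that contains $\theta(\s)$. Concavity of the
sine on $[0,\pi]$ then gives
$|q_{t_i}(\s)|\ge\min_{t\in\Theta}|q_t(\s)|$. Thus
\begin{equation}
\label{margin}
(r-c)\,p_c\ge\delta\eta^{2\ell}\quad
\mbox{if $\s$ is good and }|r(\s)-c|>\delta .
\end{equation}

We now use the multicalibration iteration of Ref.~\cite{HKRR}, with the
tests $h_\beta=(\s/R)^\beta1_{|\s|\le R}$ for $|\beta|\le2\ell d$. Let
$\hat r$ take values on a grid in $[0,1]$ of spacing $\gamma^2/100$,
where $1/\gamma$ is an integer, and start from $\hat r=0$. From fresh
data, estimate the terms of
\[
S_\beta=\sum_c\big|\av{(y-c)\,1_{\hat r=c}\,h_\beta}\big|
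\]
with total error at most $\gamma/4$ for each $\beta$. If some estimated
$S_\beta$ exceeds $\gamma/2$, add $\pm(\gamma/4)h_\beta$ to $\hat r$ on
each set $\{\hat r=c\}$, using the estimated signs. This lowers
$\av{(r-\hat r)^2}$ by at least $\gamma^2/16$, and rounding back to the
grid raises it by at most $\gamma^2/50$. So the iteration stops after
$O(\gamma^{-2})$ rounds with all $S_\beta\le\gamma$. Expanding each
$p_c$ in monomials and using (\ref{margin}),
\[
\delta\eta^{2\ell}P(\s\mbox{ good},\ |r-\hat r|>\delta)
\le\av{(r-\hat r)\,p_{\hat r}\,1_{|\s|\le R}}\le\gamma\cdot\poly .
\]
A choice $\gamma=1/\poly$ gives $\av{|r-\hat r|}=O(\delta)$. The whole
construction takes $\poly$ samples and operations, and succeeds with
probability $0.99$.

To extract the subspace we use a smoothed gradient outer product, as in
Ref.~\cite{Yuan}, but apply it to the predictor. For $h:\R^D\to[0,1]$
let $h_\rho(\s)=\av{h(\s+\rho\g)}_\g$, and put
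\[
T(h)=\av{\nabla h_\rho\nabla h_\rho^T}
=\rho^{-2}\av{h(\s+\rho\g)\,h(\s+\rho\g')\,\g\g'^T},
\]
where $\g$ and $\g'$ are independent standard Gaussian vectors. The
matrix $T(r)$ vanishes on the orthogonal complement of the RS.
Displacing a good stimulus by $1/\poly$ changes the sign of no $q_t$
with $t\in\Theta$, and so changes $r$ by at most $\delta$. Apply this
observation with a small multiple of $\lambda^2$ in place of $\delta$.
It gives a $\rho=(\lambda/DB)^{C}\le1/D$ such that
$\av{(r-r_\rho)^2}^{1/2}\le\lambda/6$. For a unit vector $\uu$ in the
RS, two applications of (\ref{shift}) then yield
\[
\lambda/2\le\av{|r_\rho(\s+\uu)-r_\rho(\s)|}
\le\sqrt e\,\av{(\uu\cdot\nabla r_\rho)^2}^{1/2}.
\]
Hence the eigenvalues of $T(r)$ on the RS are at least $\lambda^2/11$.

By Bessel's inequality, $|\nabla h_\rho|\le1/\rho$ and
\[
|\nabla\hat r_\rho(\s)-\nabla r_\rho(\s)|^2
\le\rho^{-2}\av{(\hat r-r)^2(\s+\rho\g)}_\g .
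\]
Given $\s_0$, the likelihood ratio of $\s+\rho\g$ to $\s$ has second
moment $(1-\rho^4)^{-D/2}\le2$. The right side therefore has mean
$O(\rho^{-2}\delta^{1/2})$, and
$\|T(\hat r)-T(r)\|=O(\rho^{-2}\delta^{1/4})$. Take $\delta$ to be a
small multiple of $(\rho^2\lambda^2\epsilon)^4$, and estimate
$T(\hat r)$ by a symmetrized sample average. With polynomially many
samples, the estimate is within a small multiple of $\lambda^2\epsilon$
of $T(r)$ with probability $0.99$. Let the rows of $V$ be its
eigenvectors with eigenvalue above $\lambda^2/22$. There are exactly $n$
of them, and the Davis--Kahan theorem \cite{DK} gives
$\|\Pi_V-\Pi_E\|\le\epsilon$.
\end{proof}

\subsection{Model simple and complex cells}

The simple cell of Ref.~\cite{SRB} fires when one projection, plus
Gaussian internal noise, crosses a threshold. It falls under (c) with
$m=1$. Thus $O(D)$ stimuli suffice for any ensemble (\ref{noise}) in
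which this one projection has a bounded third moment.

More generally, a nonconstant continuous function of one projection with
$m$ monotone pieces falls under (c): place the roots of $p_c$ where
$f-c$ changes sign. The resulting bound of $O(D^m)$ stimuli is within a
factor of two, in the exponent, of what is believed necessary for
Gaussian white noise. To see this, let $f'$ vanish outside $[-1,1]$, and
inside be proportional to the Legendre polynomial of degree $m-1$
divided by the Gaussian density. Then $f$ has $m$ monotone pieces, and
integration by parts shows that it is orthogonal to the Hermite
polynomials of degrees $1,\dots,m-1$. For such a neuron, efficient
statistical query and low degree methods need about $D^{m/2}$ Gaussian
stimuli \cite{Damian}.

The complex cell of Ref.~\cite{SRB} fires when either of two rectified
projections crosses a noisy threshold. Its $f$ is nonconstant and tends
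to $1$ at infinity. It is therefore aperiodic and satisfies (b), with
$S$ the whole plane for $c<1$ and empty otherwise. Theorem~\ref{main}
recovers its relevant plane under stretched exponential tails with any
exponent. Energy and divisive normalization models of complex cells
\cite{Rajan}, with a monotone output nonlinearity, have the form
(\ref{ratio}) with $d=2$ and $\ell=1$. Theorem~\ref{weak} applies to
them whatever the number of filters.

\section{Remarks}

In the presence of Gaussian sensor noise, and under the conditions
above, an efficient search for the relevant subspace needs neither a
symmetry of the stimulus ensemble nor a model of it. The stopping rule
of Ref.~\cite{SRB} also carries over, and no longer needs repeated
trials. By (\ref{loss}), the partition from step 1 measures
$I_{\rm spike}$ to any fixed accuracy. A projection with fewer than $n$
rows has a unit vector of the RS in its kernel, so by (\ref{shift}),
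(\ref{loss}) and (\ref{ident}) it misses this benchmark by a constant.

The search never evaluates $f$, and depends on the neuron only through
$n$ and its numerical constants. If the constants are unknown, one can
pool the candidates from all rational settings up to a given complexity
before step 5. Theorem~\ref{main} then holds, with the largest degree
tried as exponent, once this complexity, the histogram resolution and
the sample in step 5 are large enough.

These results have limits. The constants in Theorem~\ref{main} come from
compactness and enumeration. We have not estimated them, and do not
propose the five steps as a practical recipe. We prove nothing about the
annealing procedure of Ref.~\cite{SRB}, or about stimuli that are
correlated from one presentation to the next. Finally, we do not know
whether the condition on $f$ in (b) can be dropped. When $f$ oscillates
without end and the tails are heavier than exponential, all of its
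correlations with polynomials in $\x$ can vanish, and a different idea
is needed.

\end{document}
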